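# The Minimax Regret of Parameter Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, the minimax regret of universal coding against a source whose parameter drifts. The model is a $d$-dimensional exponential family on a finite alphabet, restricted to a compact parameter set with nonempty interior. On every individual sequence of length $T$, the code is compared to the best parameter path of Fisher–Rao length at most $V$. Whenever $V=o(T)$, the minimax regret is
$$(1+o(1))\Big(\tfrac d2\ln T+\tfrac32\,(u_d^2\,TV^2)^{1/3}\Big).$$
The constant $u_d$ depends only on the dimension. It is the largest positive zero of an explicit $d\times d$ determinant; for $d=1$ it solves $u\tanh u=1$. In one dimension this regret is attained by a simple new algorithm for $k$ ordered experts, which takes time linear in $k$ per round. In any dimension, for a fixed model and a fixed $\varepsilon>0$, a polynomial-time code comes within a factor $1+\varepsilon$.

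## I. Introduction

Pianos rarely go out of tune with a bang. They slip a little every day, and an owner who waits for a string to snap will hear a lot of sour chords. Codes for real data are in much the same position, and in this paper we work out the tuner's bill.

We identify codes with sequential prediction strategies. In round $t$ a strategy issues a distribution $Q_t$ on a finite alphabet, observes $x_t$, and spends $-\ln Q_t(x_t)$ nats. Its *regret* is its total codelength minus that of the best reference strategy for the observed sequence. Nothing is assumed about how the data arise.

For two classes of reference strategies the price of universality is classical. A fixed parameter of dimension $d$ costs $\frac d2\ln T$ [2], [3]. A parameter that switches a bounded number of times costs this much per block, and a further $\ln T$ per switch [5]. Efficient codes for switching are given in [6]–[8]. Koolen and de Rooij [1] unified such codes using hidden Markov models, and went on to a third class, *parameter drift*. There the experts are ordered, and a reference sequence is charged for the distance it travels. They give an efficient model with an upper bound on its regret. This leaves the question of what drift really costs.

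The exponents are known from online learning, where the subject is called dynamic regret [9]. For square loss and exp-concave losses, the regret against paths of length $V$ is of order $T^{1/3}V^{2/3}$ up to logarithmic factors [10]–[13]. Recent work settles the dependence on the dimension, again up to logarithmic factors [14], and treats portfolios [15].

Exact results are available in neighbouring settings. The square loss game with a penalty on *squared* increments is solved in [16], using its quadratic structure. For a Gaussian mean in a convex set, the minimax regret is the logarithm of the Wills functional of the set [17]. We are not aware of a published sharp constant for path length.

### A. Our Contribution

Our main result, Theorem 1, is the counterpart for drift of the formulas for fixed and switching parameters. For exponential families on a finite alphabet, with a compact parameter set with nonempty interior, it gives the first-order minimax regret for all $V=o(T)$. The model enters only through its dimension and the metric in which $V$ is measured.

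We also give two codes. The first combines black-box experts on a line. Its regret is bounded in terms of the Rényi divergences between neighbouring experts (Theorem 3), and it attains the minimax value when $d=1$ (Corollary 4). The second works in every dimension and comes within a factor $1+\varepsilon$ in polynomial time, with a degree that depends on $\varepsilon$ and the model (Theorem 12).

The method is to follow the best penalised likelihood of a path as a function of its endpoint, and to find a potential of this function that is insensitive to the freedom to move. The recursion for the penalised likelihood is familiar from the fused lasso [18]. Our one-dimensional potential smooths the bound of a maximum by a total variation, which is the idea behind Hunter's inequality [19]. The higher-dimensional potentials are related to the Wills functional [17] and to Hessian valuations [20].

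### B. Overview

Section II states the main theorem. Section III treats ordered experts, where the idea is visible in a few lines. Section IV shows that the penalised regret grows at a rate that depends only on $d$, and Section V computes that rate. Section VI completes the proof and gives the polynomial-time code. Section VII contains two extensions.

## II. Drifting Sources

Let $\mathcal X$ be finite, and consider the exponential family
$$p_\theta(x)=p_0(x)\,e^{\theta\cdot\phi(x)-\psi(\theta)},\qquad\theta\in\mathbb R^d,$$
with $p_0>0$ and positive definite Fisher information $\mathcal I(\theta)=\nabla^2\psi(\theta)$. Let $\rho$ be the Fisher–Rao distance, that is, the geodesic distance for the metric $\mathcal I$. Fix a compact set $\Theta\subset\mathbb R^d$ with nonempty interior.

A path $\theta^T\in\Theta^T$ has likelihood and length
$$p_{\theta^T}(x^T)=\prod_{t=1}^Tp_{\theta_t}(x_t),\qquad L(\theta^T)=\sum_{t=2}^T\rho(\theta_{t-1},\theta_t).$$
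By Shtarkov's theorem [2], the minimax regret is
$$R_T(V):=\min_Q\max_{x^T}\max_{L(\theta^T)\le V}\ln\frac{p_{\theta^T}(x^T)}{Q(x^T)}=\ln\sum_{x^T}\max_{L(\theta^T)\le V}p_{\theta^T}(x^T).$$

To define the constant, put $\beta_{m,n}=\prod_{i=0}^{n-1}\frac{m+2i}{d+2i}$. For $1\le m\le d$ and $0\le j\le d-1$ let
$$a_{mj}(u)=\binom mj\sum_{n=0}^\infty\frac{(u/2)^{2n}}{n!\,\Gamma(n+j-m/2)}\Big(\beta_{m,n}-\frac jm\,\beta_{m,n+1}\Big),\tag{1}$$
where $1/\Gamma$ is zero at the poles of $\Gamma$. Let $D_d(u)=\det\big(a_{mj}(u)\big)$.

**Theorem 1 (Minimax Drift Regret).** *The function $D_d$ has a largest positive zero $u_d$. Fix the family and $\Theta$ as above, and let $V=V_T\ge0$ satisfy $V/T\to0$. Then, as $T\to\infty$,*
$$R_T(V)=(1+o(1))\Big(\frac d2\ln T+\frac32\big(u_d^2\,TV^2\big)^{1/3}\Big).\tag{2}$$
*This regret is also attained by a code that is given $T$ but not $V$.*

**Example 1 (Binary Sources).** For $d=1$ the series sums to
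$$D_1(u)=\frac{u\sinh u-\cosh u}{2\sqrt\pi}.$$
So $u_1\approx1.1997$ is the positive solution of $u\tanh u=1$. For a coin whose bias $p$ stays away from $0$ and $1$, length is the total variation of $2\arcsin\sqrt p$, and drift costs about $1.69\,(TV^2)^{1/3}$ nats. ◻

**Example 2 (Ternary Sources).** For $d=2$, in terms of modified Bessel functions at $u$,
$$a_{10}=\frac{uI_1-I_0}{2\sqrt\pi},\quad a_{11}=\frac{I_1}{\sqrt\pi\,u},\quad a_{20}=\frac{u^2I_2}4,\quad a_{21}=\frac{uI_1}2.$$
So $u_2\approx1.888$ is the positive solution of $uI_1(u)=I_0(u)+I_2(u)$, and drift costs about $2.29\,(TV^2)^{1/3}$ nats. ◻

## III. Ordered Experts

In this section there are $k\ge2$ black-box experts. In round $t$, expert $i$ issues an arbitrary positive distribution $P_{i,t}$. We wish to charge a reference sequence $\mu>0$ nats for each step between neighbouring experts.

### A. The Algorithm

Let $\kappa>0$ solve $2\kappa\tanh(\kappa\mu)\tanh(\mu/2)=1$. Then $\kappa>1/2$, so $\alpha:=\kappa+1/2$ exceeds $1$. For $a,b>0$ define
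$$A(a,b)=\frac{\sinh(\mu/2)}{\cosh(\kappa\mu)}\big(a^\alpha b^{1-\alpha}+b^\alpha a^{1-\alpha}\big).$$
This function is symmetric, convex and homogeneous of degree one.

With $y=\ln(a/b)$, the bracket equals $2\sqrt{ab}\cosh(\kappa y)$, while $a-b=2\sqrt{ab}\sinh(y/2)$. Our choice of constants makes $A$ tangent to $a-b$ at $y=\mu$. Hence
$$A(a,b)\ge|a-b|,\qquad\nabla A=(1,-1)\ \text{ if }a=e^\mu b,\qquad\partial_aA\le1\ \text{ if }a\le e^\mu b.\tag{3}$$

For a positive vector $f$, define its *potential* and its *envelope* by
$$\Phi(f)=f_1+f_k+\sum_{i=1}^{k-1}A(f_i,f_{i+1}),\qquad[f]_i=\max_jf_j\,e^{-\mu|i-j|}.$$
Write $fP_t(x)$ for the vector with entries $f_iP_{i,t}(x)$. The algorithm starts from $f^1=(1,\dots,1)$, and in round $t$ it does the following.

1. Predict with $Q_t(x)\propto\Phi(f^tP_t(x))$.
2. Observe $x_t$ and set $f^{t+1}=[f^tP_t(x_t)]$.

The envelope is computed by one sweep in each direction, so a round takes $O(k|\mathcal X|)$ operations.

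### B. Regret Bounds

The envelope raises weights, and yet it does not raise the potential.

**Lemma 2 (Envelope).** *For every positive $f$ we have $\Phi([f])\le\Phi(f)$.*

*Proof.* Let $g=[f]$. Then $g\ge f$, and neighbouring entries of $g$ have ratio at most $e^\mu$. If $g_i>f_i$, then some neighbour of $i$ has value exactly $e^\mu g_i$. By (3), the edge to that neighbour contributes $-1$ to $\partial_i\Phi(g)$, and the one other term containing $g_i$ contributes at most $1$. So $\partial_i\Phi(g)\le0$ wherever $g_i>f_i$. By convexity,
$$\Phi(f)\ge\Phi(g)+\nabla\Phi(g)\cdot(f-g)\ge\Phi(g).\qquad∎$$

**Theorem 3 (Ordered Experts Regret).** *Let $\chi_t=\max_{|i-j|=1}\ln\sum_xP_{i,t}(x)^\alpha P_{j,t}(x)^{1-\alpha}$. For all data $x^T$ and expert sequences $\xi^T$,*
$$\ln\frac{\prod_tP_{\xi_t,t}(x_t)}{Q(x^T)}\le\mu\sum_{t=2}^T|\xi_t-\xi_{t-1}|+\sum_{t=1}^T\chi_t+\ln\Big(1+\frac{k\mu}2\Big).$$

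*Proof.* The number $\chi_t$ is $\alpha-1$ times a Rényi divergence, so it is nonnegative. Summing term by term gives $\sum_x\Phi(fP_t(x))\le e^{\chi_t}\Phi(f)$. With Lemma 2,
$$Q_t(x_t)\ge e^{-\chi_t}\,\Phi(f^{t+1})/\Phi(f^t),$$
and the product over $t$ telescopes. By (3),
$$\Phi(f^{T+1})\ge2\max_if^{T+1}_i\ge2e^{-\mu\sum_t|\xi_t-\xi_{t-1}|}\prod_tP_{\xi_t,t}(x_t).$$
Finally $A(1,1)\le2\tanh(\mu/2)\le\mu$, so $\Phi(f^1)\le2+k\mu$. ∎

For the same charge $\mu$ per step, the drift bound of [1] pays $\ln\coth(\mu/2)$ per round, however similar the experts are. That is the better bound when neighbours disagree strongly. On a grid of parameters, however, it loses a factor of order $\ln^{2/3}(T/V)$ against (2), even with the best spacing. Theorem 3 allows the grid to be as fine as we like.

**Corollary 4 (One-Parameter Families).** *In the setting of Theorem 1 let $d=1$, and put $\lambda=\min\{(u_1^2T/V)^{1/3},\sqrt T\}$. Cover an interval containing $\Theta$ by $k=O(1/\Delta)$ experts at equal Fisher–Rao spacing $\Delta=o(1/\lambda)$. With $\mu=\lambda\Delta$, the algorithm has regret at most the right-hand side of (2).*

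*Proof.* As $\mu\to0$, the equation for $\kappa$ gives $\kappa\mu\to u_1$. For neighbouring experts $\theta,\theta'$, the logarithm in $\chi_t$ equals
$$\psi(\alpha\theta+(1-\alpha)\theta')-\alpha\psi(\theta)-(1-\alpha)\psi(\theta')=\tfrac12\alpha(\alpha-1)(\theta-\theta')^2\psi''(\bar\theta)$$
for some $\bar\theta$ within $O(1/\lambda)$ of $\theta$. So $\chi_t=(1+o(1))u_1^2/(2\lambda^2)$.

Round a reference path to the grid at random, in the arc length coordinate, using a single uniform threshold for all rounds. The rounding is unbiased, so it adds $O(T\Delta^2)=o(T/\lambda^2)$ to the expected codelength. The expected number of steps is at most $V/\Delta$. Averaging Theorem 3 bounds the regret by
$$\lambda V+(1+o(1))\frac{u_1^2T}{2\lambda^2}+\ln\lambda+O(1).$$
Substitute $\lambda$. If $\lambda=\sqrt T$, the first two terms are $O(1)$. ∎

## IV. Penalised Regret

We now let $d$ be arbitrary and replace the constraint on length by a penalty. We shall also need one auxiliary family with continuous outcomes, so we isolate the properties we use. Constants $c,C>0$ may change from line to line.

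Consider positive densities $p_\theta$, $\theta\in\mathbb R^d$, a closed set $\Theta$ with nonempty interior, and a metric $\rho$ on $\Theta$. We call this model *regular* if the following hold.

- The function $\theta\mapsto\ln p_\theta(x)$ is concave. Its first three derivatives are bounded, uniformly over $x$ and over $\theta$ within distance $1$ of $\Theta$.
- On $\Theta$ we have $\mathcal I(\theta)\succeq cI$ and $c_0|\theta-\theta'|\le\rho(\theta,\theta')\le C|\theta-\theta'|$, where $c_0>0$.
- Uniformly in $\theta\in\Theta$, we have $\rho(\theta',\theta'')=(1+o(1))\,|\mathcal I(\theta)^{1/2}(\theta''-\theta')|$ as $\theta',\theta''\to\theta$.

The model of Section II is regular.

Paths in this section are *pinned* at a point $\theta_0=\theta$, and their length $L$ includes the step from $\theta_0$ to $\theta_1$. Define
$$F_\theta^\lambda(x^n)=\sup_{\theta^n\in\Theta^n}p_{\theta^n}(x^n)\,e^{-\lambda L},\qquad Z_n^\lambda(\theta)=\int F_\theta^\lambda(x^n)\,dx^n,$$
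where the integral is a sum if $\mathcal X$ is finite. Suprema can be taken over countable dense sets, so measurability is not an issue. Extending paths by a constant shows that $Z_n^\lambda$ is nondecreasing in $n$.

Let $\mathcal N$ be a maximal $1/\lambda$-separated subset of $(\Theta,\rho)$. Every point of $\Theta$ is within $1/\lambda$ of $\mathcal N$. A volume comparison gives, for each $\varepsilon>0$,
$$\sum_{b\in\mathcal N}e^{-\varepsilon\lambda\rho(\theta,b)}\le C_\varepsilon\qquad\text{for all }\theta,\lambda.\tag{4}$$

### A. A Crude Bound

We first obtain the right order, using a model that keeps its expert until the data give it reason to move. Divide the rounds into *epochs*. Epoch $j$ uses a point $b_j\in\mathcal N$. It ends as soon as the sum of the scores $\nabla\ln p_{b_j}(x_t)$ within the epoch has norm at least $c_0\lambda/8$. With $b_0=\theta$, let
$$G_\theta^\lambda(x^n)=\sum_{N,\,b_1,\dots,b_N}\ \prod_{j=1}^N\Big(e^{2-\lambda\rho(b_{j-1},b_j)/2}\prod_{t\in\text{epoch }j}p_{b_j}(x_t)\Big).$$
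The sum is over all choices for which round $n$ falls in epoch $N$, and that epoch is cut off at $n$.

**Lemma 5 (Epoch Model).** *In a regular model, for all large $\lambda$ and all $n,\theta$, we have $F_\theta^\lambda\le G_\theta^\lambda$ and $\int G_\theta^\lambda\,dx^n\le Ce^{Cn/\lambda^2}$.*

*Proof.* Given data and a path, choose each $b_j$ in turn within $1/\lambda$ of the position of the path in the first round of epoch $j$. Scores are bounded, so for large $\lambda$ their sum over any interval inside an epoch has norm at most $c_0\lambda/2$. By concavity and summation by parts,
$$\sum_{t\in\text{epoch }j}\ln\frac{p_{\theta_t}(x_t)}{p_{b_j}(x_t)}\le\sum_{t\in\text{epoch }j}\nabla\ln p_{b_j}(x_t)\cdot(\theta_t-b_j)\le\frac{1+\lambda L_j}2,$$
where $L_j$ is the length of the path inside the epoch. Also $\sum_j\rho(b_{j-1},b_j)\le L+2N/\lambda$. So the corresponding term of $G_\theta^\lambda$ is at least $p_{\theta^n}(x^n)e^{-\lambda L}$.

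For the integral, consider the process that draws $b_j$ with probability proportional to $e^{-\lambda\rho(b_{j-1},b_j)/2}$, and then draws outcomes from $p_{b_j}$ until the epoch ends. By (4), $\int G_\theta^\lambda\le\mathbb E\,C_1^N$ with $C_1=e^2C_{1/2}$.

Given the past, an epoch lasts at most $\varepsilon\lambda^2$ rounds with probability at most $C\varepsilon$, by Kolmogorov's inequality. So for some constant $C_2$, its duration $\tau$ satisfies $\mathbb E[e^{-C_2\tau/\lambda^2}\mid\text{past}]\le1/(2C_1)$. Markov's inequality gives $\Pr(N>j)\le e^{C_2n/\lambda^2}(2C_1)^{-j}$. Hence $\mathbb E\,C_1^N\le2C_1e^{C_2n/\lambda^2}$. ∎

### B. Blocks

On a block of about $\lambda^2$ rounds, every regular model looks like white noise. For a step function $h:[0,M)\to\mathbb R^d$, let $\|h\|$ be $|h(0)|$ plus the sum of the norms of its jumps. For continuous $w$ with $w(0)=0$, put
$$J(h,w)=\int_0^Mh\cdot dw-\frac12\int_0^M|h|^2-\|h\|,\qquad z(M)=\mathbb E\sup_he^{J(h,B)},$$
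where $B$ is standard Brownian motion in $\mathbb R^d$. Summation by parts gives
$$\Big|\int h\cdot dw\Big|\le2\|h\|\sup|w|.\tag{5}$$

Fix a closed Euclidean ball $\Theta_0$ in the interior of $\Theta$. Define $\tilde Z$ like $Z$, using only paths that end in $\Theta_0$.

**Lemma 6 (Block Limit).** *In a regular model, let $\lambda\to\infty$ and $n/\lambda^2\to M>0$. Then $z(M)<\infty$, and*
$$\limsup\ \sup_{\theta\in\Theta}Z_n^\lambda(\theta)\le z(M),\qquad\liminf\ \inf_{\theta\in\Theta_0}\tilde Z_n^\lambda(\theta)\ge z(M)/2.$$

*Proof.* Take any sequence of starting points $\theta=\theta(\lambda)$, and draw the data from $p_\theta$. Represent a path by the step function with value $\lambda\,\mathcal I(\theta)^{1/2}(\theta_t-\theta)$ on $[(t-1)M/n,\,tM/n)$. Let $w_\lambda$ interpolate linearly between the values
$$w_\lambda(tM/n)=\lambda^{-1}\mathcal I(\theta)^{-1/2}\sum_{i\le t}\nabla\ln p_\theta(x_i).$$
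By Donsker's theorem for bounded triangular arrays, $w_\lambda$ converges in law to $B$. By Hoeffding's maximal inequality, every exponential moment of $\sup|w_\lambda|$ stays bounded.

Fix $K$. For paths with $\lambda L\le K$ we have $\lambda L=(1+o(1))\|h\|$, and Taylor's theorem gives
$$\ln\frac{p_{\theta^n}(x^n)}{p_\theta(x^n)}-\lambda L=J(h,w_\lambda)+\mathrm{err}.\tag{6}$$
Summing the quadratic term by parts, we find that uniformly over these paths
$$|\mathrm{err}|\le o(1)+\frac{CK^2}{\lambda^2}\max_{t\le n}\Big|\sum_{i\le t}\big(\nabla^2\ln p_\theta(x_i)+\mathcal I(\theta)\big)\Big|.$$
The last term is bounded and tends to zero in probability. For exponential families it vanishes.

For the upper bound, (5) shows that $\sup_{\|h\|\le2K}J(h,w)$ is a Lipschitz function of $w$. By weak convergence and uniform integrability, the paths with $\lambda L\le K$ contribute at most $z(M)+o(1)$ to $Z_n^\lambda(\theta)$. The other paths contribute at most $e^{-K/2}Z_n^{\lambda/2}(\theta)$, which by Lemma 5 is at most $Ce^{CM-K/2}$. Let $K\to\infty$.

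For the lower bound, pass to a subsequence on which $\theta\to\theta_*\in\Theta_0$. If $\theta_*$ lies on the boundary of $\Theta_0$, let $\nu$ be the outer normal there; otherwise let $\nu$ be any unit vector. Call $h$ *inward* if its final value $h_{\rm end}$ satisfies $\nu\cdot\mathcal I(\theta_*)^{-1/2}h_{\rm end}<0$.

Fix an inward $h$ and round its jump times to multiples of $M/n$. For large $\lambda$, the result represents a path in $\Theta$ that ends in $\Theta_0$. Apply (6) and Fatou's lemma to finitely many inward $h$, and then use monotone convergence. This gives
$$\liminf\tilde Z_n^\lambda(\theta)\ge\mathbb E\sup_{h\text{ inward}}e^{J(h,B)}.$$
The inward functions and their negatives are dense, so the symmetry $(h,B)\mapsto(-h,-B)$ shows that the right-hand side is at least $z(M)/2$. Lemma 5 now implies that $z(M)$ is finite. ∎

### C. The Growth Rate

**Theorem 7 (Penalised Regret).** *The limit $\sigma_d=\lim_{M\to\infty}M^{-1}\ln z(M)$ exists and is finite. For each regular model and $\varepsilon>0$ there is a $C$ such that, for all large $\lambda$ and all $T$,*
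$$Z_T^\lambda(\theta)\le Ce^{(\sigma_d+\varepsilon)T/\lambda^2}\quad(\theta\in\Theta),\qquad Z_T^\lambda(\theta)\ge C^{-1}e^{(\sigma_d-\varepsilon)T/\lambda^2}\quad(\theta\in\Theta_0).$$

*Proof.* Let $n=\lceil M\lambda^2\rceil$. Continuing a nearly optimal path from its endpoint gives $\tilde Z^\lambda_{(j+1)n}(\theta)\ge\tilde Z^\lambda_{jn}(\theta)\inf_{\Theta_0}\tilde Z^\lambda_n$. By Lemma 6, for large $\lambda$ and $\theta\in\Theta_0$,
$$Z_T^\lambda(\theta)\ge(z(M)/3)^{\lfloor T/n\rfloor}.\tag{7}$$

For the other direction, let $\lambda'=(1-\varepsilon)\lambda$ and use blocks of $n'=\lceil M'\lambda'^2\rceil$ rounds. Given a path, let $b_0=\theta$, and choose $b_i\in\mathcal N$ within $1/\lambda$ of its position at the end of block $i$. Suppose the path has length $L_i$ in block $i$, counting the step into the block. Pinning that piece at $b_{i-1}$ adds at most $1/\lambda$ to its length, and $\rho(b_{i-1},b_i)\le L_i+2/\lambda$. Hence
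$$F_\theta^\lambda(x^{jn'})\le\sum_{b_1,\dots,b_j}\ \prod_{i=1}^je^{3-\varepsilon\lambda\rho(b_{i-1},b_i)}\,F_{b_{i-1}}^{\lambda'}(\text{block }i).\tag{8}$$
Integrating, and using (4) and Lemma 6, we get for large $\lambda$
$$Z_T^\lambda(\theta)\le\big(2e^3C_\varepsilon z(M')\big)^{\lceil T/n'\rceil}.\tag{9}$$

Compare (7) and (9) as $T\to\infty$ and then $\lambda\to\infty$. This yields
$$\frac{\ln(z(M)/3)}M\le\frac{\ln(2e^3C_\varepsilon z(M'))}{(1-\varepsilon)^2M'}$$
for all $M$, $M'$ and $\varepsilon\in(0,1)$. So the upper limit of $M^{-1}\ln z(M)$ is finite and equals the lower limit. The two bounds follow from (7) and (9) by taking $\varepsilon$ small and then $M,M'$ large. ∎

## V. Computing the Growth Rate

By Theorem 7 we may compute $\sigma_d$ in any regular model. We take the location family
$$p_\theta(x)=e^{-\ell(\theta-x)},\qquad\ell(v)=\sqrt{1+a^2|v|^2}+\text{const},$$
with $\Theta=\mathbb R^d$, Euclidean $\rho$, and $a$ chosen so that $\mathcal I=I$. Under the density $e^{-\ell}$,
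$$\mathbb E\,\nabla\ell=0,\qquad\mathbb E\,\nabla\ell\,\nabla\ell^{\top}=\mathbb E\,\nabla^2\ell=I.\tag{10}$$
Put $\delta=1/\lambda$ and use the coordinate $y=\lambda\theta$. The weight vector of Section III now becomes a function $e^{-W(y)}$.

### A. Potentials

Let $\mathcal K$ be the class of convex $W:\mathbb R^d\to\mathbb R$ such that $\nabla W$ is bounded and Lipschitz, and $W(y)-|y|$ is bounded below. Let $\mathcal W$ consist of those $W\in\mathcal K$ with $|\nabla W|\le1$. For $r\ge1$ define the envelope
$$[W]_r(y)=\min_{y'}\{W(y')+r|y-y'|\}.$$
We use three elementary facts about it, for $W\in\mathcal K$.

- The envelope lies in $\mathcal K$, and its Hessian obeys the same upper bound as that of $W$. Indeed, its convex conjugate is that of $W$ restricted to a ball.
- It equals $W$ where $|\nabla W|\le r$. Elsewhere its gradient has norm exactly $r$.
- For $r'>r$ we have $0\le[W]_{r'}-[W]_r\le(r'-r)(W-\min W)$, because the minimiser $y'$ lies within $W(y)-\min W$ of $y$.

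One round acts on functionals of $W$ through the positive linear operator
$$(\mathcal T\Phi)(W)=\int\Phi([W_x]_1)\,dx,\qquad W_x(y)=W(y)+\ell(\delta y-x).$$
If $W\in\mathcal W$, then $[W_x]_1\in\mathcal W$. We look for approximate eigenfunctions of $\mathcal T$ of the form
$$\Phi_E(W)=\int e^{-W}E(\nabla W,\nabla^2W)\,dy.$$

Call a function $E(p,H)$ of a vector and a symmetric matrix *admissible* if it has three properties. First, it is a linear combination of minors of $H$, including the empty minor $1$, with coefficients smooth in $p$. Second, it is invariant under orthogonal changes of coordinates. Third, for all $W_0,W_1\in\mathcal K$, writing $W_\tau=(1-\tau)W_0+\tau W_1$,
$$\Phi_E(W_0)-\Phi_E(W_1)=\int_0^1\!\!\int(W_1-W_0)\,e^{-W_\tau}E(\nabla W_\tau,\nabla^2W_\tau)\,dy\,d\tau.\tag{11}$$

For a subspace $S$, let $p_S$ be the projection of $p$ onto $S$, and let $H_S$ be the restriction of the quadratic form $H$ to $S$.

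**Lemma 8 (Basic Potentials).** *For every subspace $S$ and complex $t$, the function $E=e^{-t|p_S|^2/2}\det(I+tH_S)$ satisfies (11).*

*Proof.* First let $S=\mathbb R^d$ and $t>0$, and put
$$W^{(t)}(v)=\min_y\Big\{W(y)+\frac{|v-y|^2}{2t}\Big\}.$$
The minimiser is determined by $v=y+t\nabla W(y)$. This is a bi-Lipschitz change of variables with Jacobian $\det(I+t\nabla^2W)$, and $W^{(t)}(v)=W(y)+t|\nabla W(y)|^2/2$. So $\Phi_E(W)=\int e^{-W^{(t)}}dv$.

The derivative of $W_\tau^{(t)}(v)$ in $\tau$ is $W_1-W_0$ evaluated at the minimiser. Changing variables back gives (11). Both sides of (11) are entire in $t$, so it holds for all complex $t$. For general $S$, apply this on each translate of $S$ and use Fubini's theorem. ∎

In particular, $1$ and $E^U=e^{-|p|^2/2}\det(I+H)$ are admissible. Write $\mathrm{Vol}$ and $U$ for their potentials. For $W\in\mathcal W$ we have $W-\frac12\le W^{(1)}\le W$, and therefore
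$$\mathrm{Vol}\le U\le e^{1/2}\,\mathrm{Vol}\quad\text{on }\mathcal W.\tag{12}$$
Every minor of a matrix $H\succeq0$ is at most $\det(I+H)$ in absolute value. So an admissible $E$, and each of its derivatives, is $O(E^U)$ on $\{|p|\le2,\ H\succeq0\}$.

Where the envelope is active, its gradient $p$ has constant norm, so its Hessian satisfies $Hp=0$. For such pairs with $p\ne0$, an admissible function has the form
$$E(p,H)=\sum_{j=0}^{d-1}b_j(|p|)\operatorname{tr}_jH,\tag{13}$$
where the $b_j$ are smooth and $\operatorname{tr}_jH$ is the $j$th elementary symmetric function of the eigenvalues. To see this, rotate so that $p$ lies on the first axis and $H$ is diagonal. Then $E$ is symmetric in the remaining $d-1$ diagonal entries, and affine in each.

We say that $E$ satisfies the *boundary condition* if $b_0(1)=\dots=b_{d-1}(1)=0$. This takes the place of the tangency in (3).

### B. One Round

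Define
$$\mathcal LE(p,H)=\frac12\Delta_pE(p,H)+\frac{d}{d\tau}E(p,H+\tau I)\Big|_{\tau=0}.$$

**Lemma 9 (One Round).** *Let $E$ be admissible and satisfy the boundary condition. For small $\delta$, everywhere on $\mathcal W$,*
$$\big|\mathcal T\Phi_E-\Phi_E-\delta^2\Phi_{\mathcal LE}\big|\le C\delta\,\big(\mathcal TU-U+C\delta^2U\big).$$
*The constant depends only on $d$ and on bounds for the coefficients of $E$ and their first three derivatives on $|p|\le2$.*

*Proof.* We treat the loss and the envelope separately.

*The loss.* For fixed $y$, the factor $e^{-\ell(\delta y-x)}$ is a probability density in $x$. Passing from $W$ to $W_x$ replaces $(p,H)$ by $(p+\delta\nabla\ell,\,H+\delta^2\nabla^2\ell)$. By Taylor's theorem and (10),
$$\Big|\int\Phi_E(W_x)\,dx-\Phi_E(W)-\delta^2\Phi_{\mathcal LE}(W)\Big|\le C\delta^3U(W).\tag{14}$$
The boundary condition was not used here. So (14) also applies to $E^U$, and gives
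$$\int U(W_x)\,dx\ge(1-C\delta^2)\,U(W).\tag{15}$$

*The envelope.* We have $|\nabla W_x|\le1+a\delta$. We claim that
$$\big|\Phi_E([W_x]_1)-\Phi_E(W_x)\big|\le C\delta\,\big(U([W_x]_1)-U(W_x)\big).\tag{16}$$
By (13) and the boundary condition, we can choose $C$ so that both admissible functions $E'=C\delta E^U\pm E$ are nonnegative whenever $1\le|p|\le1+a\delta$, $H\succeq0$ and $Hp=0$. Since $[W_x]_{1+a\delta}=W_x$, it suffices to show that $g(r)=\Phi_{E'}([W_x]_r)$ is nonincreasing on $[1,1+a\delta]$.

Apply (11) with $W_0=[W_x]_r$ and $W_1=[W_x]_{r'}$, where $r'>r$. Since $0\le W_1-W_0\le(r'-r)(W_x-\min W_x)$, the function $g$ is Lipschitz. The integrand vanishes outside the open set $O_r=\{|\nabla W_x|>r\}$.

Let $r'\downarrow r$ along a sequence. Each $y\in O_r$ eventually lies in $O_{r'}$. The gradient of $W_0$ has constant norm on $O_r$, and that of $W_1$ has constant norm on $O_{r'}$. So for almost every $y\in O_r$ we eventually have
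$$\nabla^2W_0\,\nabla W_0=\nabla^2W_1\,\nabla W_1=0.$$
Moreover $\nabla W_1\to\nabla W_0$ by convexity, and the Hessians are uniformly bounded. Thus every limit point $(p,H)$ of $(\nabla W_\tau,\nabla^2W_\tau)$ at $y$ has $|p|=r$, $H\succeq0$ and $Hp=0$.

It follows that the negative part of $E'$ in (11) tends to zero almost everywhere on $O_r$. By dominated convergence, $\liminf\,(g(r)-g(r'))/(r'-r)\ge0$. So $g'\le0$ almost everywhere, which proves (16).

Integrate (16) over $x$, and combine the result with (14) and (15). ∎

### C. Eigenfunctions

The boundary condition consists of $d$ equations, so we need $d$ solutions of $\mathcal LE=sE$. There is one for each dimension of subspace. For $s>0$ and $1\le m\le d$, let
$$E_m^s(p,H)=\mathbb E_S\,\frac1{2\pi i}\int e^{s\zeta}\,\zeta^{-m/2}e^{|p_S|^2/(2\zeta)}\det(\zeta I-H_S)\,d\zeta.$$
Here $S$ is a uniformly random subspace of dimension $m$. The integral is over Hankel's contour, which comes from $-\infty$, goes anticlockwise around the unit circle, and returns to $-\infty$.

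**Lemma 10 (Eigenfunctions).** *The function $E_m^s$ is admissible, and $\mathcal LE_m^s=sE_m^s$. The polynomial $\tau\mapsto E_m^s(0,\tau I)$ has degree exactly $m$. The coefficients in (13) satisfy*
$$b_j(1)=(-1)^j\binom{d-1}j^{-1}s^{j-m/2-1}\,a_{mj}(\sqrt{2s}).\tag{17}$$

*Proof.* Property (11) follows from Lemma 8 with $t=-1/\zeta$. The other two properties follow from the Cauchy–Binet formula and the averaging over $S$.

Direct differentiation shows that $\mathcal L$ acts on $\zeta^{-m/2}e^{|p_S|^2/(2\zeta)}\det(\zeta I-H_S)$ as $-\partial/\partial\zeta$. Integration by parts gives $\mathcal LE_m^s=sE_m^s$.

Expand in powers of $\zeta$, and use Hankel's formula $\frac1{2\pi i}\int e^{s\zeta}\zeta^{-v}d\zeta=s^{v-1}/\Gamma(v)$. This gives
$$E_m^s(p,H)=\sum_{j=0}^m\sum_{n=0}^\infty\frac{(-1)^js^{n+j-m/2-1}}{2^n\,n!\,\Gamma(n+j-m/2)}\ \mathbb E_S\big[|p_S|^{2n}\operatorname{tr}_jH_S\big].$$
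At $(0,\tau I)$ the coefficient of $\tau^m$ is $(-1)^ms^{m/2-1}/\Gamma(m/2)\ne0$.

To find $b_j(1)$, evaluate the part of degree $j$ in $H$ at $|p|=1$ and $H=I-pp^\top$. Then $\operatorname{tr}_jH=\binom{d-1}j$. The form $H_S$ has $m-1$ eigenvalues equal to $1$ and one equal to $1-|p_S|^2$, so
$$\operatorname{tr}_jH_S=\binom mj\Big(1-\frac jm|p_S|^2\Big).$$
Finally, $|p_S|^2$ has the $\mathrm{Beta}(\frac m2,\frac{d-m}2)$ distribution, or equals $1$ if $m=d$. In both cases its $n$th moment is $\beta_{m,n}$. Comparing with (1) gives (17). ∎

So the $d\times d$ matrix of boundary values of $E_1^s,\dots,E_d^s$ is singular precisely when $D_d(\sqrt{2s})=0$.

**Theorem 11 (Growth Rate).** *We have $\sigma_d>0$, and $\sqrt{2\sigma_d}$ is the largest positive zero of $D_d$.*

*Proof.* We relate $\mathcal T$ to $Z$, sum Lemma 9 over the rounds, and then draw two conclusions.

*Step 1: growth of the volume.* The functional $\mathcal T^n\mathrm{Vol}$ is defined for nonsmooth $W$ too. Put $v_n=\mathcal T^n\mathrm{Vol}(|\cdot|)$. After $n$ rounds from $W=|\cdot|$, the weight at $y$ is
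$$\sup_{\theta^n}\,p_{\theta^n}(x^n)\,e^{-\lambda L-|y-\lambda\theta_n|},$$
with paths pinned at $0$. Since $\lambda L+|y-\lambda\theta_n|\ge(1-\varepsilon)\lambda L+\varepsilon|y|$, we obtain
$$c\,Z_n^\lambda(0)\le v_n\le C\varepsilon^{-d}\,Z_n^{(1-\varepsilon)\lambda}(0).\tag{18}$$

Any 1-Lipschitz $W$ satisfies
$$e^{-W(y)}\le e^{\sqrt d}\sup_{i\in\mathbb Z^d}e^{-W(i)-|y-i|},\qquad\sum_{i\in\mathbb Z^d}e^{-W(i)}\le e^{\sqrt d}\,\mathrm{Vol}(W).$$
The update commutes with suprema of weight functions, and the model is translation invariant. So $\mathcal T^n\mathrm{Vol}(W)\le e^{2\sqrt d}v_n\mathrm{Vol}(W)$, and hence $v_{n+n'}\le e^{2\sqrt d}v_nv_{n'}$. By Fekete's lemma, $\gamma_\delta=\lim_n(\ln v_n)/(n\delta^2)$ exists, and $v_n\ge e^{-2\sqrt d}e^{\gamma_\delta n\delta^2}$.

Define
$$\Sigma_\delta(s)=\delta^2\sum_{n\ge0}e^{-sn\delta^2}v_n.$$
This is finite for $s>\gamma_\delta$ and tends to infinity as $s\downarrow\gamma_\delta$. By (18) and Theorem 7, $\gamma_\delta\to\sigma_d$ as $\delta\to0$, and $\Sigma_\delta(s)$ stays bounded as $\delta\to0$ for each fixed $s>\sigma_d$.

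*Step 2: summing over rounds.* Fix $W\in\mathcal W$. It differs from $|\cdot|$ by a bounded function. With (12), this shows that $\mathcal T^n\mathrm{Vol}(W)$ and $\mathcal T^nU(W)$ lie between $cv_n$ and $Cv_n$, with constants independent of $n$ and $\delta$.

Let $E$ be as in Lemma 9, let $s>\gamma_\delta$ lie in a fixed compact subset of $(0,\infty)$, and put $q=e^{-s\delta^2}$. Since $q^{-1}=1+s\delta^2+O(\delta^4)$, Lemma 9 gives
$$\big|\mathcal T\Phi_E-q^{-1}\Phi_E+\delta^2\Phi_{(s-\mathcal L)E}\big|\le C\delta\,(\mathcal TU-U+C\delta^2U).$$
Apply $q^{n+1}\mathcal T^n$, evaluate at $W$, and sum over $n\ge0$. The first two terms on the left telescope to $-\Phi_E(W)$. On the right,
$$\sum_nq^{n+1}\big(\mathcal T^{n+1}U-\mathcal T^nU\big)(W)\le(1-q)\sum_nq^n\,\mathcal T^nU(W)\le C\,\Sigma_\delta(s).$$
Therefore
$$\Big|\Phi_E(W)-\delta^2\sum_{n\ge0}q^{n+1}\,\mathcal T^n\Phi_{(s-\mathcal L)E}(W)\Big|\le C\delta\,\Sigma_\delta(s).\tag{19}$$

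*Step 3: no zero exceeds $\sqrt{2\sigma_d}$.* Note that $\sigma_d\ge0$, since $z(M)\ge1$. Suppose that $s>\sigma_d$ and $D_d(\sqrt{2s})=0$. Then some combination $E=\sum_mc_mE_m^s$, with coefficients not all zero, satisfies the boundary condition. As $(s-\mathcal L)E=0$, letting $\delta\to0$ in (19) shows that $\Phi_E$ vanishes on $\mathcal W$.

On the other hand, the degrees in Lemma 10 are distinct, so $E(0,\tau I)\ne0$ for some $\tau>0$. Choose $W_0\in\mathcal W$ equal to $\tau|y|^2/2$ near the origin. Obtain $W_1\in\mathcal W$ by adding a small nonnegative smooth bump, supported close to the origin. In (11), the factor $E$ then has a fixed nonzero sign on the support of the bump. So $\Phi_E(W_0)\ne\Phi_E(W_1)$, a contradiction.

With Example 1, this gives $\sigma_1\ge u_1^2/2>0$. Restricting $h$ to one axis in the definition of $z(M)$ gives $\sigma_d\ge\sigma_1>0$.

*Step 4: $\sqrt{2\sigma_d}$ is a zero.* Suppose it is not. Then for $s$ in a compact neighbourhood of $\sigma_d$, there are continuous coefficients $c_m(s)$ such that
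$$E=\frac1s+\sum_mc_m(s)E_m^s$$
satisfies the boundary condition. Now $(s-\mathcal L)E=1$. For any fixed $W\in\mathcal W$, (19) gives
$$c\,\Sigma_\delta(s)\le C+C\delta\,\Sigma_\delta(s),$$
uniformly over $s>\gamma_\delta$ in the neighbourhood. Fix $\delta$ so small that $C\delta\le c/2$ and $\gamma_\delta$ is an interior point of the neighbourhood. Then $\Sigma_\delta(s)$ stays bounded as $s\downarrow\gamma_\delta$, which contradicts Step 1. ∎

## VI. Minimax Codes

### A. From Penalty to Constraint

*Proof of Theorem 1.* By Theorem 11, $u_d$ exists and $\sigma_d=u_d^2/2$. Put
$$\lambda_*=(u_d^2T/V)^{1/3},\qquad\Lambda=(u_d^2TV^2)^{1/3},$$
with $\lambda_*=\infty$ if $V=0$. Then $\lambda_*\to\infty$. For $V>0$ we have $\lambda_*V=\Lambda$ and $\sigma_dT/\lambda_*^2=\Lambda/2$.

*Upper bound.* Any path can be pinned at a point of $\mathcal N$ at the cost of a factor $e$, and $|\mathcal N|=O(\lambda^d)$. Consider the code proportional to $\sum_{b\in\mathcal N}F_b^\lambda(x^T)$. By Theorem 7, its regret against paths of length at most $V$ is at most
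$$\lambda V+(\sigma_d+\varepsilon)\frac T{\lambda^2}+d\ln\lambda+O(1).\tag{20}$$
Take $\lambda=\min\{\lambda_*,\sqrt T\}$. The first two terms sum to $(\frac32+O(\varepsilon))\Lambda$ in the first case, and to $O(1)$ in the second. The third term is at most $\frac d2\ln T$.

If $V$ is unknown, mix uniformly over a geometric grid of $\lambda\in[1,\sqrt T]$ with ratio $1+1/\ln T$. This changes (20) by a factor $1+o(1)$ and an additive $O(\ln\ln T)$.

*Lower bound.* Let $T_0=\lceil T/\ln T\rceil$ and $n=T-T_0$. Let $Y(\theta,V)$ be the sum over $x^n$ of the largest likelihood of a path of length at most $V$ pinned at $\theta$. Use the best constant parameter in $\Theta_0$ for the first $T_0$ rounds, and continue from there. This gives
$$R_T(V)\ge\ln\sum_{x^{T_0}}\max_{\theta\in\Theta_0}p_\theta(x^{T_0})+\inf_{\theta\in\Theta_0}\ln Y(\theta,V).$$
The first term is $\frac d2\ln T_0+O(1)$, by Rissanen's formula for an exponential family restricted to a compact ball ([3], [4, Theorem 7.1]). The second term is nonnegative. Passing to subsequences, it remains to show that it is at least $(\frac32-o(1))\Lambda$ when $\Lambda\to\infty$.

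In that case Theorem 7 gives, for each fixed $r>0$ and uniformly on $\Theta_0$,
$$\ln Z_n^{r\lambda_*}(\theta)=\Big(\frac1{2r^2}+o(1)\Big)\Lambda.$$
We use the usual tilting argument from large deviations.

- Paths with $L>(1+\varepsilon)V$ contribute at most $e^{-(1-r)(1+\varepsilon)\Lambda}Z_n^{r\lambda_*}$ to $Z_n^{\lambda_*}$, for any $r<1$.
- Paths with $L<(1-\varepsilon)V$ contribute at most $e^{(r-1)(1-\varepsilon)\Lambda}Z_n^{r\lambda_*}$, for any $r>1$.

The derivative of $1/(2r^2)$ at $r=1$ is $-1$. So for $r$ close enough to $1$, both contributions are $o(Z_n^{\lambda_*})$. The remaining paths must therefore supply at least half of $Z_n^{\lambda_*}$, and
$$e^{-(1-\varepsilon)\Lambda}\,Y(\theta,(1+\varepsilon)V)\ge\tfrac12Z_n^{\lambda_*}(\theta)=e^{(1/2+o(1))\Lambda}.$$
Replace $V$ by $V/(1+\varepsilon)$ and let $\varepsilon\to0$. ∎

### B. Polynomial Time

The upper bound can be implemented by a state transition diagram whose states record statistics of the observed outcomes. We count real arithmetic, and evaluations of $p_\theta$, $\rho$ and elementary functions, as single operations.

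**Theorem 12 (Polynomial-Time Code).** *In the setting of Theorem 1, fix $\varepsilon>0$. There is a code, given $T$ and $V$, whose regret is at most $(1+\varepsilon)R_T(V)$ for all large $T$, and whose predictions are computed in time polynomial in $T$. The polynomial depends on $\varepsilon$ and the model.*

*Proof.* By Theorem 1 we may enlarge $\Theta$ to a cube. We may then use a grid of spacing proportional to $1/\lambda$ for $\mathcal N$, since it has the covering property and satisfies (4).

Call a function of the data *simple* if it is the total weight of the paths carrying those data in a layered graph with nonnegative weights and $\mathrm{poly}(\lambda)$ nodes per layer. The forward and backward algorithms compute the predictions of the corresponding normalised code.

It suffices to find, for each fixed $M$ and some $n\sim M\lambda^2$, a simple upper bound on $F_b^\lambda(x^n)$ with total mass at most $10z(M)$ for large $\lambda$. Indeed, substitute these bounds for the block factors in (8), sum over starting points in $\mathcal N$, and marginalise out any rounds beyond $T$. The result is a simple function that satisfies (9) with $10$ in place of $2$, up to the factor $|\mathcal N|$. For large $M$ its code therefore satisfies (20).

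Choose $K$ so large that $e^{-K/2}G_b^{\lambda/2}$ has mass at most $1$, using Lemma 5. This function covers the paths with $\lambda L>K$. It is simple, because a node need only record the current net point and the symbol counts of the current epoch.

For the other paths, split $[0,M)$ into $m\ge8K^2M$ equal intervals, and take $n$ to be a multiple of $m$. Let $\omega(w)$ be the largest distance of $w$ from its value at the start of the current interval. Let $\|h\|\le2K$, and move each jump of $h$ to the start of its interval. This does not increase $\|h\|$, and it lowers $J(h,w)$ by at most $2K\omega(w)+4K^2M/m$.

The resulting step functions form a compact finite-dimensional set, and $\sup|w|\le m\,\omega(w)$. So by (5), a fine enough finite subset $\mathcal H$ satisfies
$$\sup_{\|h\|\le2K}J(h,w)\le\max_{h\in\mathcal H}J(h,w)+(2K+1)\,\omega(w)+1\quad\text{for all }w.$$
For an exponential family, the error in (6) is $o(1)$ for all data. Hence, for large $\lambda$, the paths with $\lambda L\le K$ are covered by
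$$p_b(x^n)\exp\Big(\max_{h\in\mathcal H}J(h,w_\lambda)+(2K+1)\,\omega(w_\lambda)+2\Big).$$
This function is simple. A node records the symbol counts in each of the $m$ intervals and the running value of $\omega$, and these take polynomially many values.

As in Lemma 6, the mass of this function converges, uniformly in $b$, to the corresponding expectation for Brownian motion. By (5) and dominated convergence, that expectation is below $8z(M)$ once $m$ is large, because $\omega(B)\to0$ and $e^2<8$. Since $z(M)\ge1$, the sum of the two covers has mass at most $10z(M)$. ∎

## VII. Extensions

### A. Dependence on the Dimension

The determinant does not make the size of $u_d$ obvious, but the Brownian description does.

**Corollary 13 (Size of the Constant).** *For every $d$ we have $d/2\le u_d\le u_1d$.*

*Proof.* We have $\|h\|\ge d^{-1/2}\sum_i\|h_i\|$, where the $h_i$ are the coordinates of $h$. With this smaller penalty the coordinates separate. Brownian scaling then gives $z_d(M)\le z_1(dM)^d$, where the subscript is the dimension. So $\sigma_d\le d^2\sigma_1$.

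Conversely, smooth $h$ with $h(0)=0$ can be approximated by step functions, and $\int|h'|\le vM/2+\int|h'|^2/(2v)$ for any $v>0$. Expand $h$ in sines with frequencies $\omega_j=(j-\frac12)\pi/M$ and maximise over each coefficient. This gives
$$z_d(M)\ge e^{-vM/2}\prod_{j\ge1}\big(1+v/\omega_j^2\big)^{d/2}=e^{-vM/2}\cosh(\sqrt v\,M)^{d/2}.$$
Taking $v=d^2/4$ yields $\sigma_d\ge d^2/8$. ∎

### B. Exp-Concave Loss Functions

The potential of Section III also applies to other losses. Suppose that in each round we pick a point $\hat\theta_t$ in a fixed bounded interval, and then learn a loss function $\ell_t$. Assume that $\ell_t$ is $G$-Lipschitz and that $e^{-\eta\ell_t}$ is concave, for fixed $G,\eta>0$.

**Theorem 14 (Exp-Concave Regret on an Interval).** *Given $T$ and $V=o(T)$, there is a strategy such that, for all such losses and all paths of total variation at most $V$,*
$$\sum_{t=1}^T\big(\ell_t(\hat\theta_t)-\ell_t(\theta_t)\big)\le(1+o(1))\Big(\frac{\ln T}{2\eta}+\frac32\Big(\frac{u_1^2G^2TV^2}\eta\Big)^{1/3}\Big).$$

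*Proof.* Let $\lambda=\min\{(u_1^2\eta^2G^2T/V)^{1/3},\sqrt T\}$. Use a grid of spacing $\Delta=o(\lambda^{-2})$, and put $\mu=\lambda\Delta$. Update $f$ as in Section III, with $P_{i,t}(x_t)$ replaced by the value $r_i$ of $e^{-\eta\ell_t}$ at grid point $i$. Predict the average of the grid points under the weights $w_i=f_i\,\partial_i\Phi(f)/\Phi(f)$. These sum to one by homogeneity.

The weights are also nonnegative. Let $g(y)=\partial_aA(e^y,1)$, which is increasing, with $g(\pm\mu)=\pm1$. This settles the two end points. The sum $g(y)+g(-y)$ is a positive multiple of $\alpha\cosh((\alpha-1)y)-(\alpha-1)\cosh(\alpha y)$. It decreases in $|y|$ and vanishes at $\mu$, so it is nonnegative on $[-\mu,\mu]$. The losses are convex, so $\ln f$ remains concave. At an interior point we therefore have $\partial_i\Phi=g(y)+g(y')$ with $|y|\le\mu$ and $y'\ge-y$, which is nonnegative.

For neighbours $i,j$, put $y=\ln(r_j/r_i)$, so that $|y|\le b:=\eta G\Delta$. Then
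$$\frac{\alpha r_i+(1-\alpha)r_j}{r_i^\alpha r_j^{1-\alpha}}=\alpha e^{(\alpha-1)y}-(\alpha-1)e^{\alpha y}\ge1-\tfrac12\alpha^2b^2e^{\alpha b}=:e^{-\chi},$$
because the middle expression equals $1$ at $y=0$ and has derivative at most $\alpha^2|y|e^{\alpha|y|}$ in absolute value. Comparing $\nabla\Phi(f)\cdot(fr)$ with $\Phi(fr)$ term by term, and using exp-concavity, we get
$$e^{-\eta\ell_t(\hat\theta_t)}\ge\sum_iw_ir_i\ge e^{-\chi}\,\frac{\Phi(fr)}{\Phi(f)},\qquad\chi=(1+o(1))\frac{u_1^2\eta^2G^2}{2\lambda^2}.$$
Now telescope as in Theorem 3 and round as in Corollary 4. Rounding costs at most $GT\Delta=o(T/\lambda^2)$. So $\eta$ times the regret is at most $\lambda V+(1+o(1))T\chi+\ln\lambda+O(1)$, and substituting $\lambda$ gives the claim. ∎

On an interval, this removes the logarithmic factors from the drift terms in [12]–[14]. The constant $\frac32u_1^{2/3}$ cannot be lowered in general. To see this, apply Theorem 1 to the losses $-\ln\frac{1\pm\theta}2$ on a short interval around $0$. There $\eta=1$, and both $G$ and the Fisher information are arbitrarily close to $1$.

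## VIII. Conclusion

For exponential families on a finite alphabet, with a compact parameter set with nonempty interior, drift of length $V=o(T)$ adds $\frac32(u_d^2TV^2)^{1/3}$ nats to the first-order minimax regret. The constant comes from a boundary value problem for a potential on which movement of the reference path has negligible effect. In one dimension the same idea gives an optimal code whose work per round is linear in the number of experts, like that of the drift model in [1].

Some questions remain. Our theorem keeps the parameter away from the boundary of the probability simplex, and we do not know whether (2) holds on the whole simplex. It concerns individual sequences, and does not determine the minimax expected redundancy. Finally, for $d\ge2$ the polynomial in Theorem 12 has high degree, and it would be useful to turn the potentials of Section V into a practical code.

## References

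[1] W. M. Koolen and S. de Rooij, "Universal codes from switching strategies," *IEEE Trans. Inf. Theory*, vol. 59, 2013. arXiv:1311.6536.

[2] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[3] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] P. D. Grünwald, *The Minimum Description Length Principle*. MIT Press, 2007.

[5] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[6] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[7] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[8] G. I. Shamir and N. Merhav, "Low-complexity sequential lossless coding for piecewise-stationary memoryless sources," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

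[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[10] A. Rakhlin and K. Sridharan, "Online non-parametric regression," *COLT*, 2014.

[11] D. Baby and Y.-X. Wang, "Online forecasting of total-variation-bounded sequences," *NeurIPS*, 2019.

[12] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," *COLT*, 2021.

[13] Y.-J. Zhang, P. Zhao and M. Sugiyama, "Non-stationary online learning for curved losses: Improved dynamic regret via mixability," *ICML*, 2025. arXiv:2506.10616.

[14] Y. Li et al., "Dimension-optimal dynamic regret in exp-concave online learning," arXiv:2610.20187, 2026.

[15] Y.-J. Zhang, Y.-X. Wang, P. Zhao and K. Jamieson, "Universal dynamic portfolios," arXiv:2609.34643, 2026.

[16] W. M. Koolen, A. Malek, P. L. Bartlett and Y. Abbasi-Yadkori, "Minimax time series prediction," *NIPS*, 2015.

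[17] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[18] N. A. Johnson, "A dynamic programming algorithm for the fused lasso and $L_0$-segmentation," *J. Comput. Graph. Statist.*, vol. 22, 2013.

[19] D. Hunter, "An upper bound for the probability of a union," *J. Appl. Probab.*, vol. 13, 1976.

[20] A. Colesanti, M. Ludwig and F. Mussnig, "Hessian valuations," *Indiana Univ. Math. J.*, vol. 69, 2020.
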